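\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\gs}{\mathfrak g}
\newcommand{\vep}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Gaussian perturbations fill the pseudospectrum]{Complex Gaussian perturbations of an arbitrary matrix fill its pseudospectrum}
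\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pseudospectra are often drawn by plotting the eigenvalues of a few random perturbations. We justify this practice for every $N\times N$ matrix $A$, with constants independent of $N$, when the perturbation is $\delta G$ and $G$ has i.i.d.\ standard complex Gaussian entries. If $\|A\|\le1$ and $\delta\le N^{-1/2}$, then each point of the $\delta$-pseudospectrum is within distance $r<1/2$ of an eigenvalue of $A+\delta G$ with probability at least $cr^2$. Hence $O(r^{-2}\log(1/r))$ samples fill the pseudospectrum at resolution $r$, and the exponent is optimal. For bounded sequences of matrices and any $\delta_N=O(N^{-1/2})$, we find a necessary and sufficient condition for a region to be asymptotically free of eigenvalues. After passing to a subsequence, a single sample traces the entire boundary of the largest such region. For contractions and $\delta_N=o(N^{-1/2})$, the mean density of eigenvalues is asymptotically at least $\frac2\pi(1-|z|^2)^{-2}$ at points of the unit disk where $s_{\min}(A_N-z)=o(\delta_N)$, and the Jordan block is extremal. As an application we locate the outliers of banded Toeplitz matrices under exponentially small Gaussian noise.
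\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Worst case and typical perturbations}
The $\delta$-pseudospectrum of an $N\times N$ matrix $A$ is the set
\[
\sigma_\delta(A):=\{z\in\C: s_{\min}(A-z)<\delta\}=\bigcup_{\|E\|<\delta}\sigma(A+E).
\]
It records where an adversary can move the eigenvalues. One of the oldest ways of drawing it replaces the adversary by chance: one computes the spectra of some random perturbations of $A$ and superposes them \cite{T92,T99,TE05}. Such plots are strikingly faithful. The recent survey of Basak \cite{B25} presents the observed alignment of randomly perturbed eigenvalues with pseudospectral level lines as one of the reasons for studying random perturbations of non-normal matrices.

One half of the explanation is immediate. The eigenvalues of $A+\delta G$ cannot leave the closure of $\sigma_{\delta\|G\|}(A)$. The subject of this article is the other half: \emph{must random perturbations find the whole pseudospectrum, or can a part of it stay hidden from them?} The adversary uses one carefully chosen direction out of $N^2$, while the noise acts in all of them at once, with a norm that is larger by a factor of order $\sqrt N$. So it is not evident that a given part of $\sigma_\delta(A)$ is visited with a probability that stays away from zero as $N$ grows. Two examples show what an answer has to accommodate. Throughout, $G$ has i.i.d.\ standard complex Gaussian entries.

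\begin{example}\label{ex:J}
Let $A=J_N$ be the nilpotent Jordan block and $\delta=N^{-\gamma}$ with $\gamma>1/2$. The pseudospectrum is essentially the unit disk. Almost all eigenvalues of $A+\delta G$ lie near its boundary, while a smaller disk receives only a bounded number of `outliers' \cite{DH,SV,BZ}. One sample shows the boundary, and the interior appears only after superposing samples.
\end{example}

\begin{example}\label{ex:0}
Let $A=0$ and $\delta=N^{-1/2}$. Now $\sigma_\delta(A)$ shrinks to a point, but the eigenvalues fill the unit disk. This disk is the set where the \emph{Hilbert--Schmidt} norm of the resolvent of $A$ is at least $1/\delta$.
\end{example}

We prove that these two mechanisms account for all matrices and all noise levels. The eigenvalues reach the places where either norm of the resolvent is large, they avoid the places where both are small, and one sample marks the transition. None of the constants depends on the dimension.

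\subsection*{Earlier work}
Most results on $A+\delta G$ concern the limiting spectral distribution. See \cite{S02,HS08,BPZ,VZ} and the account in \cite{B25}. These results determine eigenvalue counts up to errors that grow with $N$, and so does the local law for banded Toeplitz matrices in \cite{OW}. They therefore do not decide whether a given region contains an eigenvalue.

For macroscopic noise, $\delta\asymp N^{-1/2}$, Bordenave and Capitaine \cite{BC16} gave sufficient conditions for the absence of outliers, along with examples of random outliers. For diagonal $A$, Alt and Kr\"uger \cite{AK} identified the support of the limiting distribution with the asymptotic pseudospectrum of the perturbed matrix. Outliers inside the pseudospectrum have been exhibited in special models by computing their density or their limit law: for the Jordan block by Sj\"ostrand and Vogel \cite{SV}, and for banded Toeplitz matrices by Basak and Zeitouni \cite{BZ} and by Bordenave, Capitaine and Chapon \cite{BCC}. For arbitrary $A$, the works \cite{SST,BKMS} bound the resolvent of the perturbed matrix from above. We know of no earlier dimension-free lower bound, valid for every matrix, on the probability of finding an eigenvalue near a point of the pseudospectrum.

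\subsection*{The method}
We condition on all of the noise except one Gaussian coordinate $\xi$, whose direction is itself chosen using the rest of the noise. The eigenvalue equation becomes $h(\zeta)=\xi$ for a rational function $h$, and our question becomes one about the values that $h$ omits. Classical function theory answers it in terms of $h$ and $h'$ at a single point, whatever the degree of $h$ may be. We control the value of $h$ through the exact law of the normal vector to a Gaussian hyperplane. We bound $h'$ from below using the fact that approximate eigenvectors must turn when the spectral parameter moves.

Section \ref{sec:results} contains the results and Section \ref{sec:tools} the reduction to one variable. The proofs are completed in Sections \ref{sec:finite} and \ref{sec:limit}.

\subsection{Notational conventions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, $s_{\min}=s_1\le s_2\le\cdots$ for singular values, and $\adj$ for the adjugate. The open disk of center $z$ and radius $r$ is $\D(z,r)$, and sums of sets are Minkowski sums. The standard complex Gaussian measure is $\gs(dw)=\pi^{-1}e^{-|w|^2}d^2w$, and `Gaussian' always means complex Gaussian. The letters $c,C$ denote positive absolute constants, and $a_N\ll b_N$ means $a_N/b_N\to0$. We use the standard bounds
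\begin{equation}\label{eq:norm}
\E\|G\|\le3\sqrt N,\qquad \P(\|G\|\ge3\sqrt N+t)\le e^{-t^2},\quad t\ge0.
\end{equation}

\section{Gaussian perturbations of arbitrary matrices}\label{sec:results}

Let $A$ be a deterministic $N\times N$ complex matrix, let $\delta>0$, and set $X:=A+\delta G$. Write $\cN(U)$ for the number of eigenvalues of $X$ in $U\subset\C$.

\begin{dfn}
For $z\in\C$ put
\[
\kappa(z):=\delta^{-1}s_{\min}(A-z),\qquad \chi(z):=\delta^2\|(A-z)^{-1}\|_\HS^2,
\]
with $\chi=\infty$ on $\sigma(A)$. For $K\ge1$ and $t>0$ let
\[
\cP(K,t):=\{\kappa\le K\}\cup\{\chi\ge t\},\qquad \cP_K:=\cP(K,1+2K^{-2}).
\]
Finally, let $W(A):=\{x^*Ax:\|x\|=1\}$ be the numerical range, and let $\omega(z):=\dist(z,\C\setminus W(A))$.
\end{dfn}

Thus $\sigma_{K\delta}(A)\subset\cP_K$ and $\omega(z)\le\|A\|$. The two parts of $\cP_K$ correspond to Examples \ref{ex:J} and \ref{ex:0}.

\subsection{Dimension-free bounds}
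The next three theorems hold for all $N$, $A$ and $\delta$, and for all $K\ge1$, $r>0$ and $\vep\in(0,1)$. The first is our main result.

\begin{theorem}[Inside]\label{thm:in}
If $z\in\cP_K$, then
\[
\P\big(\cN(\D(z,r))\ge1\big)\ge e^{-CK^2}\min\left\{1,\frac{r^2}{(\omega(z)+\delta\sqrt N)^2}\right\}.
\]
\end{theorem}

The norm of $A$ does not appear, which matters for discretized differential operators. For instance, let $\nu:=\max\re W(A)$ and suppose that $\alpha:=\sup\re\sigma_\delta(A)$ is positive. Since $\alpha\le\nu+\delta$, the theorem shows that $X$ has an eigenvalue in the right half-plane with probability at least $c\alpha^2/(\max\{\nu,0\}+\delta\sqrt N)^2$. A bulge of the pseudospectrum into that half-plane therefore produces instability under typical perturbations as well.

\begin{theorem}[Across the boundary]\label{thm:bd}
If $z\in\cP_K$ and $\chi(w)\le1-\vep$, then
\[
\P\big(\cN(\D(z,r))=0\big)\le C\,\frac{K|z-w|}{r}+\frac{C}{\vep^2}\left(\frac K{\kappa(w)}\right)^{2/3}.
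\]
\end{theorem}

So if the resolvent falls from $1/\delta$ to far below $1/\delta$ over a distance $d$, a single sample is likely to have an eigenvalue within distance $O(d)$. This is the alignment with level lines that one sees in simulations.

\begin{theorem}[Outside]\label{thm:out}
If the closure of $\D(z,2r)$ is disjoint from $\cP(K,1-\vep)$, then
\[
\E\,\cN(\D(z,r))\le7\vep^{-3}e^{-\vep^2K^2/8}.
\]
\end{theorem}

Theorems \ref{thm:in} and \ref{thm:out} have the same threshold $\chi=1$, and both depend on $K$ in a Gaussian manner. Together they describe the picture obtained by superposing samples.

\begin{corollary}[Superposition]\label{cor:sample}
For each $\vep\in(0,1)$ there are constants $C_\vep,C'_\vep\ge1$ with the following property. Let $\|A\|\le1$, $\delta\le N^{-1/2}$ and $r,\eta\in(0,1/2)$. Set
\[
k:=\Big\lceil C_\vep r^{-2}\log\frac1{r\eta}\Big\rceil,\qquad K:=C'_\vep\Big(\log\frac1{r\eta}\Big)^{1/2},
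\]
and let $\mathcal S$ be the union of the spectra of $k$ independent copies of $X$. Then, with probability at least $1-\eta$,
\[
\cP(1,1+\vep)\subset\mathcal S+\D(0,r)\qquad\text{and}\qquad\mathcal S\subset\cP(K,1-\vep)+\D(0,r).
\]
\end{corollary}

Neither $k$ nor $K$ depends on $N$, $A$ or $\delta$. For the Jordan block, $\E\cN(\D(0,r))$ tends to $2r^2/(1-r^2)$ by Theorem \ref{thm:hyp} below. Hence the power of $r$ is optimal in both Theorem \ref{thm:in} and Corollary \ref{cor:sample}.

\subsection{The limiting set of eigenvalues}
Now let $X_N=A_N+\delta_NG_N$, and attach a subscript $N$ to the notation above. We assume only that
\begin{equation}\label{eq:bounded}
\sup_N\|A_N\|<\infty,\qquad\sup_N\delta_N\sqrt N<\infty .
\end{equation}
The noise may thus be macroscopic, polynomially small, exponentially small, or smaller still.

\begin{theorem}[Criterion for the absence of eigenvalues]\label{thm:iff}
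Assume \eqref{eq:bounded}. For an open set $U\subset\C$ the following are equivalent.
\begin{enumerate}
\item[(a)] For every compact $F\subset U$, $\P(\cN_N(F)\ge1)\to0$.
\item[(b)] For every compact $F\subset U$, $\inf_F\kappa_N\to\infty$ and $\limsup_N\sup_F\chi_N\le1$.
\end{enumerate}
\end{theorem}

Let $\Sigma$ be the complement of the largest open set satisfying (b). It is a deterministic compact set. Call the sequence $(A_N,\delta_N)$ \emph{regular} if $\Sigma$ does not change on passing to a subsequence. Every sequence has a regular subsequence. Indeed, run through the disks with rational center and radius, pass at each step to a subsequence along which that disk satisfies (b) if there is one, and take the diagonal.

\begin{theorem}[Limiting set]\label{thm:limit}
For a regular sequence satisfying \eqref{eq:bounded} and every $r>0$, the following hold.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, $\sigma(X_N)\subset\Sigma+\D(0,r)$.
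\item[(ii)] With probability $1-o(1)$, $\partial\Sigma\subset\sigma(X_N)+\D(0,r)$.
\item[(iii)] For every $z\in\Sigma$, $\liminf_N\P(\cN_N(\D(z,r))\ge1)>0$.
\end{enumerate}
\end{theorem}

In particular, the spectral radius and the spectral abscissa of $X_N$ converge in probability to $\max_\Sigma|z|$ and $\max_\Sigma\re z$. Theorems \ref{thm:iff} and \ref{thm:limit} use no structure of $A_N$, so they apply to Toeplitz matrices with any bounded symbol and to bounded twisted Toeplitz matrices. For Gaussian noise they extend the no-outlier theorems of \cite{BZ,BCC} to all bounded sequences and supply their converse.

\subsection{Outliers}
For microscopic noise we can find the best constant in the infinitesimal form of Theorem \ref{thm:in}. Deep inside the pseudospectrum, no contraction has fewer eigenvalues on average than the Jordan block.

\begin{theorem}[The Jordan block is extremal]\label{thm:hyp}
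Let $\|A_N\|\le1$ and $\delta_N\ll N^{-1/2}$. Let $U\subset\D(0,1)$ be a Borel set such that $s_{\min}(A_N-z)\ll\delta_N$ for every $z\in U$. Then
\[
\liminf_{N\to\infty}\E\,\cN_N(U)\ge\frac2\pi\int_U\frac{d^2z}{(1-|z|^2)^2}.
\]
If $A_N=J_N$, $\delta_N=N^{-\gamma}$ with $\gamma>1/2$, and $U$ is a disk with closure in $\D(0,1)$, then the limit exists and equality holds.
\end{theorem}

The hyperbolic density for the Jordan block was found in \cite{SV}, for sufficiently small noise. The new assertion is the inequality. It is a probabilistic counterpart of Misra's curvature inequality \cite{M84} for contractions in the Cowen--Douglas class \cite{CD}, and its proof borrows the M\"obius argument behind that inequality.

Our last result concerns Toeplitz matrices $T_N(a)=(a_{i-j})_{i,j=1}^N$. Let $a(\zeta)=\sum_{j=-q}^pa_j\zeta^j$, where $p\ge1$, $q\ge0$, $a_p\ne0$, and $a_{-q}\ne0$ if $q\ge1$. Let $|\zeta_1(z)|\ge\dots\ge|\zeta_{p+q}(z)|$ be the roots of $\zeta^q(a(\zeta)-z)$, with $\zeta_{p+1}:=0$ if $q=0$. For $\beta\in(0,1)$ define
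\[
\Lambda:=\{|\zeta_p|=|\zeta_{p+1}|\},\qquad V_\beta:=\{|\zeta_p|<\beta\}\cup\{|\zeta_{p+1}|>1/\beta\}.
\]
Sets of this kind go back to the description of Toeplitz pseudospectra in \cite{RT}. In \cite[Section 2.1]{B25} the limiting spectral distribution is computed for $\delta_N=\beta^N$. The formula given there shows that it is carried by $\Lambda$ and the images under $a$ of three circles, hence by a closed set of zero area. That article asks whether there are outliers in this regime. For Gaussian noise they occur throughout the open set $V_\beta$.

\begin{corollary}\label{cor:toep}
The sequence $(T_N(a),\beta^N)$ is regular, and $\Sigma=\Lambda\cup\overline{V_\beta}$. In particular, every open disk meeting $V_\beta$ contains an eigenvalue of $T_N(a)+\beta^NG_N$ with probability bounded below for large $N$. A compact set disjoint from $\Lambda\cup\overline{V_\beta}$ contains none, with probability $1-o(1)$.
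\end{corollary}

\begin{remark}\label{rem:noise}
Theorem \ref{thm:in} is false for general i.i.d.\ noise. Let $E$ have entries $\pm1$, and let $\delta=N^{-5}$ and $|z|\le1/4$. Up to a common sign,
\begin{equation}\label{eq:adjJ}
\adj(J_N-z)_{ij}=z^{(i-1)+(N-j)}\mathbf 1(i\le j).
\end{equation}
Also $s_2(J_N-z)\ge1-|z|$, since $J_N$ differs from a unitary matrix by rank one. Expand $\det(J_N-z+\delta E)$ in powers of $\delta$. The constant term is $(-z)^N$. The coefficient of $\delta$ has modulus at least $1-\sum_{j\ge1}(j+1)4^{-j}=2/9$. By the singular value decomposition of $J_N-z$, the coefficient of $\delta^j$ is $O((2N^2)^j)$. So for large $N$ there is never an eigenvalue in $\D(0,1/4)$. A related bound appears in \cite[Theorem 1.1(iv)]{OW}.
\end{remark}

\subsection*{Open problems}
Remark \ref{rem:noise} does not exclude a version of Theorem \ref{thm:limit}(i)--(ii) for general noise with a bounded density. We also expect that the bound in Theorem \ref{thm:hyp} can be multiplied by $j$ when $s_j(A_N-z)\ll\delta_N$. Finally, we do not determine the limit law of the outliers in Corollary \ref{cor:toep}.

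\section{Reduction to one Gaussian variable}\label{sec:tools}

\subsection{The normal to a Gaussian hyperplane}
Let $B$ be a deterministic $N\times(N-1)$ matrix and $G'$ a standard Gaussian matrix of the same shape. Let $f_0,\dots,f_{N-1}$ be an orthonormal eigenbasis of $BB^*$, with eigenvalues $b_0=0$ and $b_1,\dots,b_{N-1}\ge0$. The range of $B+G'$ is almost surely a hyperplane. Let $n$ be a unit normal to it, with uniformly chosen phase, and put $y_i:=|f_i^*n|^2$. Then $y$ lies in the simplex $\{y_i\ge0,\ \sum_{i=0}^{N-1}y_i=1\}$.

The following computation is of the type used in \cite{EKS} to count real eigenvalues.

\begin{lemma}\label{lem:law}
The arguments of the $f_i^*n$ are uniform, independent, and independent of $y$. The density of $y$ on the simplex is proportional to
\[
\psi(y)\exp\Big(-\sum_{i\ge1}b_iy_i\Big),\qquad\psi(y):=1-\sum_{i\ge1}c_iy_i,
\]
for some constants $c_i\in[0,1]$. In particular $y_0\le\psi(y)\le1$.
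\end{lemma}

\begin{proof}
We may assume $N\ge2$. Let $Y$ consist of the last $N-1$ rows of $B+G'$, and write the first row as $xY$. Then $n^*$ is proportional to $(1,-x)$. Given $Y$, the map $x\mapsto xY$ has real Jacobian $|\det Y|^2$. So $x$ has a continuous density, whose value at $0$ is $\pi^{1-N}e^{-\|e_1^*B\|^2}\E|\det Y|^2$.

We apply this after multiplying on the left by an arbitrary unitary matrix. It follows that the density of the normal with respect to the uniform measure on the sphere, at a point $n$, is proportional to
\[
e^{-\|n^*B\|^2}\,\E|\det(Q^*B+G'')|^2 .
\]
Here $Q$ is an isometry from $\C^{N-1}$ onto $n^\perp$, and $G''$ is a square standard Gaussian matrix.

Distinct minors of $G''$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. Expanding the determinant in these minors and using the Cauchy--Binet formula, we get for any deterministic $F$
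\[
\E|\det(F+G'')|^2=\int_0^\infty e^{-t}\det(F^*F+t)\,dt .
\]
For $F=Q^*B$ we have $F^*F=B^*B-B^*nn^*B$, and therefore
\[
\det(F^*F+t)=\det(B^*B+t)\Big(1-\sum_{i\ge1}\frac{b_i}{b_i+t}\,y_i\Big).
\]
Integration in $t$ gives a constant multiple of $\psi(y)$. Finally, under the uniform measure on the sphere, $y$ is uniform on the simplex and the arguments are uniform and independent of each other and of $y$.
\end{proof}

\begin{lemma}\label{lem:y}
The vector $y$ has the following properties.
\begin{enumerate}
\item[(i)] $\E y_0\le2\E y_i+b_i\E[y_0y_i]$ for $i\ge1$.
\item[(ii)] $\E y_i\ge(b_i+N+1)^{-1}$ for $i\ge0$.
\item[(iii)] Suppose that $N\ge2$ and $\sum_{i\ge1}b_i^{-1}\le1-\vep$, and let $b:=\min_{i\ge1}b_i$. Then $\E(1-y_0)\le\vep^{-1}\sum_{i\ge1}b_i^{-1}$, and the density of $y_0$ at $t$ is at most
\[
\vep^{-1}b\exp(-\vep^2b/4+\vep bt/2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
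(i) Use $y_1,\dots,y_{N-1}$ as coordinates. Multiply the density by $y_0y_i$, differentiate in $y_i$, and integrate. The boundary terms vanish, so
\[
\E\big[y_0-y_i-b_iy_0y_i-c_iy_0y_i/\psi\big]=0 .
\]
The claim follows since $c_iy_0\le\psi$.

(ii) Let $\mathbf e_i$ be the $i$-th vertex of the simplex. The vector field $y_i(\mathbf e_i-y)$ is tangent to every face, and its divergence within the simplex is $1-Ny_i$. The derivative of the logarithm of the density along this field is
\[
-y_i\Big(b_i-\sum_jb_jy_j\Big)+y_i\,\frac{\psi(\mathbf e_i)-\psi(y)}{\psi(y)}\ge-(b_i+1)y_i .
\]
The divergence theorem gives $0\ge1-(N+b_i+1)\E y_i$.

(iii) Let $\tilde y_1,\dots,\tilde y_{N-1}$ be independent exponential variables of rates $b_1,\dots,b_{N-1}$, and let $S$ be their sum. The law of $(y_i)_{i\ge1}$ is obtained from theirs by weighting with $\psi\mathbf 1(S\le1)$. This weight lies between $1-S$ and $1$, so its mean is at least $\vep$. The Radon--Nikodym derivative is thus at most $1/\vep$, which gives the first claim.

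Put $\theta:=\vep b/2$. Then
\[
\E e^{\theta S}=\prod_{i\ge1}(1-\theta/b_i)^{-1}\le\exp\Big(\theta\,\frac{1-\vep}{1-\vep/2}\Big)\le e^{\theta(1-\vep/2)} .
\]
After tilting by $e^{\theta S}$, the variable $S$ is a sum of independent exponentials of rates $b_i-\theta$, so its density is at most $b$. The untilted density at $1-t$ is therefore at most $be^{-\theta(1-t)}\E e^{\theta S}\le be^{-\theta\vep/2+\theta t}$. This gives the second claim.
\end{proof}

\subsection{The eigenvalue equation}\label{sec:h}
Fix $z\in\C$, and let $v$ be a unit right singular vector of $A-z$ for its smallest singular value. Put
\[
P:=\mathrm{Id}-vv^*,\qquad X_0:=A+\delta GP,\qquad g:=Gv .
\]
Then $X=X_0+\delta gv^*$, and $g$ is a standard Gaussian vector independent of $X_0$. The polynomial row vector $\ell(\zeta):=v^*\adj(X_0-\zeta)$ satisfies
\begin{equation}\label{eq:ell}
\ell(\zeta)(X_0-\zeta)=\det(X_0-\zeta)\,v^*,\qquad\det(X-\zeta)=\det(X_0-\zeta)+\delta\ell(\zeta)g .
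\end{equation}
For each fixed $\zeta$, the restriction of $X_0-\zeta$ to $v^\perp$ is almost surely injective. Then $\ell(\zeta)^*$ is a nonzero normal to its range.

Let $u:=\ell(z)^*/\|\ell(z)\|$ and decompose $g=\xi u+g_\perp$ with $g_\perp\perp u$. As $u$ is a function of $X_0$, the variable $\xi$ has law $\gs$ and is independent of $(X_0,g_\perp)$. Define the rational functions
\[
L(\zeta):=\frac{\ell(\zeta)}{\ell(\zeta)u},\qquad m(\zeta):=\frac{\det(X_0-\zeta)}{\delta\,\ell(\zeta)u},\qquad h(\zeta):=-m(\zeta)-L(\zeta)g_\perp .
\]
They are regular at $z$, and $h$ is independent of $\xi$. By \eqref{eq:ell},
\begin{equation}\label{eq:det}
\det(X-\zeta)=\delta\,(\ell(\zeta)u)\,(\xi-h(\zeta)).
\end{equation}
Every solution of $h(\zeta)=\xi$ is thus an eigenvalue. Hence, for any disk $D$,
\begin{equation}\label{eq:hit}
\P\big(\cN(D)\ge1\mid X_0,g_\perp\big)\ge\gs(h(D)).
\end{equation}

We have $L(z)=u^*$, and $L'(z)u=0$ because $L(\zeta)u\equiv1$. In particular $h(z)=-m(z)$ depends only on $X_0$. The identity $L(\zeta)(X_0-\zeta)=\delta m(\zeta)v^*$ and its derivative at $z$ read
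\begin{equation}\label{eq:chain}
u^*(X_0-z)=\delta m(z)v^*,\qquad L'(z)(X_0-z)=u^*+\delta m'(z)v^* .
\end{equation}
Set $\lambda:=\|L'(z)\|$ and $\tau:=(|m'(z)|^2+\lambda^2)^{1/2}$. Given $X_0$, the derivative $h'(z)$ is Gaussian with mean $-m'(z)$ and variance $\lambda^2$. Therefore
\begin{equation}\label{eq:moments}
\E\big[|h'(z)|^2\mid X_0\big]=\tau^2,\qquad\E\big[|h'(z)|^4\mid X_0\big]\le2\tau^4 .
\end{equation}

\begin{proposition}\label{prop:h}
The function $h$ constructed at $z$ has the following properties.
\begin{enumerate}
\item[(i)] $|h(z)|\le\kappa(z)$. If $z\in\cP_K$, then $\E|h(z)|^2\le K^2$.
\item[(ii)] $2\tau\big(\omega(z)+\delta\|GP\|+\delta+\delta|h(z)|\big)\ge1$.
\item[(iii)] If $\chi(w)\le1-\vep$ and $t\ge1$, then $\P(|h(w)|\le t)\le e^{-t^2}+Ct/(\vep^3\kappa(w))$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $\kappa,\chi$ for the values at $z$. Let $M:=(A-z)/\delta$ and let $B$ be its restriction to $v^\perp$. In Lemma \ref{lem:law} we may take the $f_i$ to be the left singular vectors of $M$, with $Mv=\kappa f_0$ and $b_i=s_{i+1}(M)^2\ge\kappa^2$ for $i\ge1$. The normal $n$ equals $u$ up to a phase. Since $X_0v=Av$, \eqref{eq:chain} gives
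\[
|h(z)|^2=|u^*Mv|^2=\kappa^2y_0\le\kappa^2 .
\]
It remains to treat the case where $\kappa>0$ and $\chi\ge1+2K^{-2}$. Divide Lemma \ref{lem:y}(i) by $b_i$ and sum over $i\ge1$. This gives
\[
(\chi-\kappa^{-2})\,\E y_0\le2\kappa^{-2}(1-\E y_0)+\E y_0 .
\]
Hence $(\chi-1)\kappa^2\E y_0\le2$, and so $\E|h(z)|^2\le2/(\chi-1)\le K^2$.

(ii) If $\lambda=0$, then \eqref{eq:chain} gives $\delta|m'(z)|=1$ and we are done. Suppose $\lambda>0$. As $W(A)$ is convex, there is $\theta\in\mathbb R$ such that $\re(e^{i\theta}(\zeta-z))\le\omega(z)$ for all $\zeta\in W(A)$. Consider the unit vector $x:=(u+e^{i\theta}L'(z)^*/\lambda)/\sqrt2$. By \eqref{eq:chain},
\[
e^{i\theta}x^*(X_0-z)x=\frac1{2\lambda}+\frac{\delta}{\sqrt2}\Big(e^{i\theta}m(z)+\frac{m'(z)}\lambda\Big)v^*x .
\]
The real part of the left side is at most $\omega(z)+\delta\|GP\|$. Multiplying by $2\lambda$, we find
\[
1\le2\lambda\big(\omega(z)+\delta\|GP\|\big)+\sqrt2\,\delta\big(\lambda|m(z)|+|m'(z)|\big),
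\]
which implies the claim.

(iii) Now let $M:=(A-w)/\delta$, and let $B$ be its restriction to $v^\perp$. The corresponding normal $n$ is parallel to $\ell(w)^*$. By \eqref{eq:ell}, \eqref{eq:det} and $|\ell(w)u|\le\|\ell(w)\|$, almost surely
\[
|\xi-h(w)|\ge|Z|,\qquad Z:=n^*Mv+n^*g .
\]
Here $n^*g$ has law $\gs$ and is independent of $n$. Also $|f_0^*Mv|=\dist(Mv,Mv^\perp)\ge\kappa(w)$.

Condition on $n^*g$, on $y$, and on the arguments of $f_i^*n$ for $i\ge1$. By Lemma \ref{lem:law}, $Z$ is then uniform on a circle of radius at least $\kappa(w)\sqrt{y_0}$. A disk of radius $2t$ covers at most a fraction $2t/R$ of a circle of radius $R$. Thus
\[
\P(|Z|\le2t)\le\frac{4t}{\kappa(w)\sqrt\vep}+\P(y_0\le\vep/4).
\]
The last term vanishes if $N=1$. Otherwise, interlacing of singular values gives $\sum_{i\ge1}b_i^{-1}\le\chi(w)$ and $b\ge\kappa(w)^2$. Lemma \ref{lem:y}(iii) then bounds that term by $be^{-\vep^2b/8}\le C/(\vep^3\kappa(w))$. Since $\P(|\xi|>t)=e^{-t^2}$, the proof is complete.
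\end{proof}

\subsection{Omitted values}
We write $h^\#:=|h'|/(1+|h|^2)$ for the spherical derivative. The next lemma is a form of the classical lower bound for analytic capacity in terms of area \cite{AB}.

\begin{lemma}\label{lem:omit}
Let $h$ be meromorphic on $D=\D(z,r)$, and let $O:=\C\setminus h(D)$.
\begin{enumerate}
\item[(i)] If $h(z)\ne\infty$, then $\gs(h(D))\ge\frac1{18}\min\{1,r^2|h'(z)|^2\}\,e^{-(|h(z)|+1)^2}$.
\item[(ii)] For all $\zeta\in D$, $\ \gs(O)\,h^\#(\zeta)^2\dist(\zeta,\partial D)^2\le8$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $h$ is not constant. Let $\zeta\in D$ not be a pole, and put $\varrho:=\dist(\zeta,\partial D)$. We first show that
\begin{equation}\label{eq:area}
\varrho^2|h'(\zeta)|^2\int_O\frac{d^2w}{|w-h(\zeta)|^4}\le4\pi .
\end{equation}
The integral is the area of $\{(w-h(\zeta))^{-1}:w\in O\}$. Let $F$ be a compact subset of this set, of area $|F|$, and put $\Phi(x):=\int_F(x-x')^{-1}d^2x'$. This function is holomorphic off $F$, is bounded by $2\sqrt{\pi|F|}$, and equals $|F|/x+O(x^{-2})$ at infinity. So $\Phi(1/(h-h(\zeta)))$ is holomorphic on $D$, obeys the same bound, and has derivative $|F|h'(\zeta)$ at $\zeta$. Cauchy's estimate gives $\varrho^2|h'(\zeta)|^2|F|\le4\pi$, and \eqref{eq:area} follows.

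For (i) assume $h'(z)\ne0$, and set $t:=\min\{1,r|h'(z)|/3\}$. If $O$ covered half of the area of $\D(h(z),t)$, then \eqref{eq:area} would give $r^2|h'(z)|^2\le8t^2$, which is false. So $h(D)$ covers an area of at least $\pi t^2/2$ inside $\D(h(z),1)$, and (i) follows.

For (ii), insert into \eqref{eq:area} the inequalities $|w-h(\zeta)|^2\le(1+|w|^2)(1+|h(\zeta)|^2)$ and $(1+|w|^2)^{-2}\ge\frac12e^{-|w|^2}$. The bound extends to the poles by continuity.
\end{proof}

\section{Proofs of the dimension-free bounds}\label{sec:finite}

\subsection{Finding an eigenvalue}

\begin{proof}[Proof of Theorem \ref{thm:in}]
Construct $h$ at $z$. By Proposition \ref{prop:h}(i), \eqref{eq:norm} and Markov's inequality, the event
\[
\{|h(z)|^2\le2K^2\}\cap\{\|GP\|\le12\sqrt N\}
\]
has probability at least $1/4$. It depends only on $X_0$. On this event, Proposition \ref{prop:h}(ii) gives $\tau\ge c/(K(\omega(z)+\delta\sqrt N))$. By \eqref{eq:moments} and the Paley--Zygmund inequality, $|h'(z)|^2\ge\tau^2/2$ with conditional probability at least $1/8$. Now \eqref{eq:hit} and Lemma \ref{lem:omit}(i) yield
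\[
\P\big(\cN(\D(z,r))\ge1\big)\ge cK^{-2}e^{-(\sqrt2K+1)^2}\min\left\{1,\frac{r^2}{(\omega(z)+\delta\sqrt N)^2}\right\}.
\]
As $K\ge1$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bd}]
Put $d:=|z-w|$. We may assume $d\le r/2$, as otherwise the bound is trivial. Construct $h$ at $z$, let $O:=\C\setminus h(\D(z,r))$, and fix $t\ge1$. Suppose that $|h(z)|\le t$ and $|h(w)|>2t$. Then $\arctan|h|$ increases by at least $1/(5t)$ from $z$ to $w$, so $h^\#\ge1/(5td)$ somewhere on the segment joining them. Lemma \ref{lem:omit}(ii) then gives $\gs(O)\le800t^2d^2/r^2$. By \eqref{eq:hit} and Proposition \ref{prop:h}(i) and (iii),
\[
\P\big(\cN(\D(z,r))=0\big)\le C\Big(\frac{t^2d^2}{r^2}+\frac{K^2}{t^2}+\frac t{\vep^3\kappa(w)}\Big).
\]
This holds trivially for $0<t<1$ too. Choose $t:=\min\{(Kr/d)^{1/2},(K^2\vep^3\kappa(w))^{1/3}\}$.
\end{proof}

\subsection{Excluding eigenvalues}

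\begin{lemma}\label{lem:logdet}
If $\|M^{-1}\|_\HS^2\le1-\vep$, then
\[
0\le\E\log|\det(M+G)|^2-\log|\det M|^2\le9\vep^{-3}e^{-\vep^2s_{\min}(M)^2/8}.
\]
\end{lemma}

\begin{proof}
By unitary invariance we may take $M=\mathrm{diag}(s_1,\dots,s_N)$, where $1<s_1\le\dots\le s_N$. Let $Y_j$ be the upper left $j\times j$ block of $M+G$, with $\det Y_0:=1$. Apply Lemma \ref{lem:law} in dimension $j$ to the first $j-1$ columns of $Y_j$. Here $f_0$ is the last coordinate vector, and $b_i=s_i^2$ for $1\le i<j$. The vector of cofactors of the last column of $Y_j$ is proportional to $n^*$, and its last entry is $\det Y_{j-1}$. Hence
\begin{equation}\label{eq:ratio}
\frac{|\det Y_j|}{|\det Y_{j-1}|}\overset{\mathrm{law}}=\Big|s_j+\frac\xi{\sqrt{y_0}}\Big|,
\end{equation}
where $\xi$ has law $\gs$ and is independent of $y_0$. This identity does not use the ordering of the $s_i$ or the hypothesis on $M$.

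Averaging first over the argument of $\xi$, we have for $x>0$
\[
\E\log|1+\xi/\sqrt x|^2=\E\log_+(|\xi|^2/x)=\int_x^\infty e^{-t}\,\frac{dt}t=:I(x).
\]
The quantity to be estimated is therefore the sum over $j$ of the nonnegative terms $\E I(s_j^2y_0)$. The first term is $I(s_1^2)\le e^{-s_1^2}$. For $j\ge2$ we use Lemma \ref{lem:y}(iii) with $b=s_1^2$. Since $\int_0^\infty I(x)e^{x/2}dx=2\log2<2$, it gives
\[
\E I(s_j^2y_0)\le2s_j^{-2}\vep^{-1}s_1^2e^{-\vep^2s_1^2/4}.
\]
The whole sum is at most $3\vep^{-1}s_1^2e^{-\vep^2s_1^2/4}\le9\vep^{-3}e^{-\vep^2s_1^2/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:out}]
The function $f(\zeta):=\det(X-\zeta)/\det(A-\zeta)$ is holomorphic near the closure of $\D(z,2r)$. By Jensen's formula,
\[
\cN(\D(z,r))\log4\le\frac1{2\pi}\int_0^{2\pi}\log|f(z+2re^{i\theta})|^2\,d\theta-\log|f(z)|^2 .
\]
Take expectations and apply Lemma \ref{lem:logdet} to $M=(A-\zeta)/\delta$, using the upper bound on the circle and the lower bound at the center. Since $9/\log4<7$, the theorem follows.
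\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
The set $\cP(1,1+\vep)$ is contained in $\cP_{\sqrt{2/\vep}}$ and in $\{|z|\le2\}$. Cover it by at most $Cr^{-2}$ disks of radius $r/2$ with centers in the set. By Theorem \ref{thm:in}, a given sample has an eigenvalue in a given disk with probability at least $c_\vep r^2$. So the first inclusion fails with probability at most $Cr^{-2}\exp(-c_\vep r^2k)$. This is at most $\eta/2$ if $C_\vep$ is large.

By \eqref{eq:norm}, $\mathcal S\subset\D(0,4+K)$ outside an event of probability $ke^{-K^2}$. Consider the points of this disk at distance at least $r$ from $\cP(K,1-\vep)$. Cover them by at most $CK^2r^{-2}$ disks of radius $r/3$ centered at such points, and apply Theorem \ref{thm:out} to each disk. The second inclusion fails with probability at most
\[
k\big(e^{-K^2}+CK^2r^{-2}\vep^{-3}e^{-\vep^2K^2/8}\big),
\]
which is at most $\eta/2$ if $C'_\vep$ is large.
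\end{proof}

\section{Proofs for the limiting set and the outliers}\label{sec:limit}

\subsection{The limiting set}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Suppose that (b) fails for a compact set $F\subset U$. Then there is a fixed $K$ such that, for infinitely many $N$, some point $z_N\in F$ belongs to the set $\cP_K$ of $(A_N,\delta_N)$. Choose $r>0$ so that the closed $r$-neighborhood of $F$ lies in $U$. By Theorem \ref{thm:in} and \eqref{eq:bounded}, (a) fails for this neighborhood.

Conversely, assume (b), and let the closure of $\D(z,2\varrho)$ lie in $U$. For large $N$ it contains no eigenvalue of $A_N$. Let $|\zeta-z|\le\varrho$ and $R:=(A_N-\zeta)^{-1}$. The Taylor series of the resolvent at $\zeta$ and Parseval's identity give
\[
\frac1{2\pi}\int_0^{2\pi}\chi_N(\zeta+\varrho e^{i\theta})\,d\theta\ge\delta_N^2\big(\|R\|_\HS^2+\varrho^2\|R^2\|_\HS^2\big)\ge\Big(1+\frac{\varrho^2}{\|A_N-\zeta\|^2}\Big)\chi_N(\zeta).
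\]
So (b) improves itself to
\begin{equation}\label{eq:strict}
\limsup_N\sup_F\chi_N<1\qquad\text{for every compact }F\subset U.
\end{equation}
Cover $F$ by finitely many small disks and apply Theorem \ref{thm:out} with a fixed $\vep$ and $K\to\infty$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Part (i) follows from Theorem \ref{thm:iff}, since $\|X_N\|$ is bounded by a constant with probability $1-o(1)$. If (iii) failed, then $\D(z,r)$ would satisfy (a), and hence (b), along a subsequence. This contradicts regularity.

For (ii), by compactness it suffices to fix $z\in\partial\Sigma$ and $D:=\D(z,r)$, and to show that $\P(\cN_N(D)=0)\to0$ along some subsequence of any given subsequence. By regularity, (b) fails for $\D(z,r/2)$ along the given subsequence. Passing to a further one, we find a fixed $K$ and points $z_N\in\D(z,r/2)\cap\cP_K$. Let $h_N$ be the function of Section \ref{sec:h} constructed at $z_N$.

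As $z\in\partial\Sigma$, we can pick distinct points $w_1,w_2,\dots$ in a compact subset of $D\setminus\Sigma$. By (b), \eqref{eq:strict} and Proposition \ref{prop:h}(iii), $|h_N(w_i)|\to\infty$ in probability for each $i$.

Fix $\eta,t>0$. Let $\mathcal F$ be the family of meromorphic functions $h$ on $D$ such that $\gs(\C\setminus h(D))\ge\eta$ and $|h|\le t$ at some point of $\D(z,r/2)$. By Lemma \ref{lem:omit}(ii) and Marty's criterion, $\mathcal F$ is a normal family. We claim that there is $j$ such that $\min_{i\le j}|h(w_i)|\le j$ for all $h\in\mathcal F$. Otherwise some locally uniform spherical limit of elements of $\mathcal F$ would be infinite at every $w_i$, and hence identically infinite. But any such limit has modulus at most $t$ at some point of the closure of $\D(z,r/2)$. This proves the claim.

By \eqref{eq:hit} and Proposition \ref{prop:h}(i), we now have
\[
\P(\cN_N(D)=0)\le\eta+\P(|h_N(z_N)|>t)+\sum_{i\le j}\P(|h_N(w_i)|\le j)\le\eta+K^2t^{-2}+o(1).
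\]
Since $\eta$ and $t$ are arbitrary, the proof is complete.
\end{proof}

\subsection{The hyperbolic lower bound}

\begin{lemma}\label{lem:mobius}
Let $\|A\|\le1$ and $|z|<1$. There is a constant $C_z$, depending only on $|z|$, such that for every unit vector $x$ and every vector $x'$,
\[
\|x'\|\ge\frac1{1-|z|^2}-C_z\big(\|(A-z)x\|+\|(A-z)x'-x\|\big).
\]
\end{lemma}

\begin{proof}
Put $S:=(1-\bar zA)^{-1}$, so that $\|S\|\le(1-|z|)^{-1}$. For every vector $f$,
\[
\|(1-\bar zA)f\|^2-\|(A-z)f\|^2=(1-|z|^2)(\|f\|^2-\|Af\|^2)\ge0 .
\]
So $S(A-z)=(A-z)S$ is a contraction, and $\|x'\|\ge\|Sx\|-\|S\|\,\|(A-z)x'-x\|$. It remains to note that $(1-|z|^2)Sx=x+\bar zS(A-z)x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
The function $M\mapsto\E\log|\det(M+\delta G)|$ is a Gaussian convolution and hence smooth. So the mean eigenvalue counting measure has the continuous density $\rho_N(z)=\frac1{2\pi}\Delta_z\E\log|\det(X_N-z)|$. By Fatou's lemma it suffices to prove, for fixed $z\in U$, that
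\[
\liminf_N\pi\rho_N(z)\ge2(1-|z|^2)^{-2}.
\]
We drop the subscript $N$, write $\kappa:=\kappa(z)=o(1)$, and construct $h$ at $z$. By \eqref{eq:det} and the area formula,
\[
\E\cN(\D(z,r))\ge\frac1\pi\,\E\int_{\D(z,r)}e^{-|h(\zeta)|^2}|h'(\zeta)|^2\,d^2\zeta .
\]
Divide by $\pi r^2$ and let $r\to0$. Fatou's lemma, \eqref{eq:moments} and Proposition \ref{prop:h}(i) give
\begin{equation}\label{eq:rho}
\pi\rho(z)\ge e^{-\kappa^2}\big(\E\lambda^2+\E|m'(z)|^2\big).
\end{equation}
We may work along a subsequence that realizes the lower limit and on which both expectations are bounded. We show that each of them is at least $(1-|z|^2)^{-2}-o(1)$.

\smallskip\noindent\textbf{Step I (Left vectors).}
We have $\|X_0-A\|\to0$ in probability, and $\lambda$, $m(z)$ and $m'(z)$ are bounded in probability. By \eqref{eq:chain}, both $u^*(A-z)$ and $L'(z)(A-z)-u^*$ tend to zero in norm, in probability. Lemma \ref{lem:mobius}, applied to $A^*$ and $\bar z$, shows that $\lambda\ge(1-|z|^2)^{-1}-o(1)$ in probability. This gives the bound on $\E\lambda^2$.

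\smallskip\noindent\textbf{Step II (Right vectors).}
Apply the second identity in \eqref{eq:chain} to $v$. It gives
\begin{equation}\label{eq:uv}
\delta^{-1}|u^*v|\le|m'(z)|+\kappa\lambda .
\end{equation}
Take $f_i$ and $b_i$ as in the proof of Proposition \ref{prop:h}(i), and put $t:=(N+1)\delta^2=o(1)$. By Lemmas \ref{lem:law} and \ref{lem:y}(ii),
\[
\delta^{-2}\E|u^*v|^2=\delta^{-2}\sum_i|f_i^*v|^2\,\E y_i\ge v^*\big((A-z)(A-z)^*+t\big)^{-1}v=:Q .
\]
By \eqref{eq:uv}, $Q$ is bounded. Let $f:=((A-z)(A-z)^*+t)^{-1}v$ and $x':=(A-z)^*f$. Then $Q=\|x'\|^2+t\|f\|^2$, and $\|(A-z)x'-v\|=t\|f\|\le\sqrt{tQ}\to0$. Lemma \ref{lem:mobius} with $x=v$ yields $Q\ge(1-|z|^2)^{-2}-o(1)$. Finally, \eqref{eq:uv} gives $(\E|m'(z)|^2)^{1/2}\ge\sqrt Q-o(1)$. With \eqref{eq:rho}, this proves the inequality.

\smallskip\noindent\textbf{Step III (The Jordan block).}
Fix $R<1$. All estimates in this step are uniform in $|z|\le R$. The singular values of $M:=(J_N-z)/\delta$ satisfy $s_1\le R^N/\delta\to0$ and $s_2\ge(1-R)/\delta$, so that $\sum_{j\ge2}s_j^{-2}\to0$. Apply Lemma \ref{lem:logdet} with $\vep=1/2$ to $\mathrm{diag}(s_2,\dots,s_N)$, and then \eqref{eq:ratio} with $s_1$ placed last. We get
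\[
\E\log|\det(M+G)|=\sum_{j\ge2}\log s_j+\E\log|s_1\sqrt{y_0}+\xi|-\tfrac12\E\log y_0+o(1).
\]
By Lemma \ref{lem:y}(iii), $y_0\to1$ in probability and the density of $y_0$ is uniformly bounded on $[0,1/8]$. Hence $\E\log y_0\to0$. The middle term tends to $\E\log|\xi|$. By \eqref{eq:adjJ}, $\adj(J_N-z)$ is exponentially close to a matrix of rank one, and
\[
\prod_{j\ge2}(\delta s_j)=\|\adj(J_N-z)\|\to(1-|z|^2)^{-1}.
\]
So, up to additive constants, $\E\log|\det(X_N-z)|$ converges locally uniformly on $\D(0,1)$ to $-\log(1-|z|^2)$. Applying $\frac1{2\pi}\Delta$, we see that $\rho_N\,d^2z$ converges vaguely there to $\frac2\pi(1-|z|^2)^{-2}d^2z$.
\end{proof}

\subsection{Toeplitz matrices under exponentially small noise}
We use three classical facts from \cite[Chapters 1, 3 and 11]{BG05}. Let $b$ be a Laurent polynomial without zeros on the unit circle. First, the Toeplitz operator $T(b)$ on $\ell^2(\mathbb N)$ is Fredholm, with index equal to minus the winding number of $b$. Second, if this winding number is zero, then $\limsup_N\|T_N(b)^{-1}\|<\infty$. Third, by the Schmidt--Spitzer theorem, $\dist(z,\sigma(T_N(a)))\to0$ for every $z\in\Lambda$.

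\begin{proof}[Proof of Corollary \ref{cor:toep}]
For $\varrho>0$ put $a^\varrho(\zeta):=a(\varrho\zeta)$, so that $T_N(a^\varrho)=(\varrho^{i-j}a_{i-j})_{i,j}$. If $\varrho$ is not the modulus of a root, then the winding number of $a^\varrho-z$ is the number of roots in $\D(0,\varrho)$ minus $q$.

The Schmidt--Spitzer theorem gives $\Lambda\subset\Sigma$. Next let $|\zeta_p(z)|<\beta$, and choose $\varrho\in(|\zeta_p(z)|,\beta)$ that is not the modulus of a root. The winding number is then positive, so $T(a^\varrho-z)$ has a nonzero left null vector $(x_i)\in\ell^2$. Hence $(\varrho^ix_i)$ is a left null vector of $T(a-z)$. Truncating it gives $s_{\min}(T_N(a)-z)=O(\varrho^N)\ll\beta^N$, so $z\in\Sigma$. The case $|\zeta_{p+1}(z)|>1/\beta$ follows by transposition. As $\Sigma$ is closed, it contains $\Lambda\cup\overline{V_\beta}$.

Conversely, let $z\notin\Lambda\cup\overline{V_\beta}$. If $|\zeta_p(z)|$ were equal to $\beta$, then the points $a(t\zeta_p(z))$ with $t$ slightly below $1$ would lie in $V_\beta$, because $|\zeta_{p+1}(z)|<\beta$. Hence $|\zeta_p(z)|>\beta$, and similarly $|\zeta_{p+1}(z)|<1/\beta$. We can therefore choose
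\[
\varrho\in\big(|\zeta_{p+1}(z)|,|\zeta_p(z)|\big)\cap(\beta,1/\beta).
\]
Now $a^\varrho-z$ has winding number zero. So $\|(T_N(a^\varrho)-z')^{-1}\|$ is bounded for large $N$, uniformly for $z'$ near $z$. Undoing the diagonal conjugation, we obtain
\[
\kappa_N(z')^{-2}\le\chi_N(z')=O\big(N(\beta\max\{\varrho,1/\varrho\})^{2N}\big)\to0 .
\]
Thus $z\notin\Sigma$. Both arguments apply to every subsequence, so the sequence is regular. The remaining assertions follow from Theorem \ref{thm:limit}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} L. Ahlfors and A. Beurling. Conformal invariants and function-theoretic null-sets. \emph{Acta Math.} 83 (1950).

\bibitem{AK} J. Alt and T. Kr\"uger. Spectrum occupies pseudospectrum for random matrices with diagonal deformation and variance profile. Preprint, 2024.

\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Comm. Pure Appl. Math.} 74 (2021).

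\bibitem{B25} A. Basak. Spectral properties of random perturbations of non-normal Toeplitz matrices. arXiv:2509.13274.

\bibitem{BPZ} A. Basak, E. Paquette, and O. Zeitouni. Regularization of non-normal matrices by Gaussian noise---the banded Toeplitz and twisted Toeplitz cases. \emph{Forum Math. Sigma} 7 (2019).

\bibitem{BZ} A. Basak and O. Zeitouni. Outliers of random perturbations of Toeplitz matrices with finite symbols. \emph{Probab. Theory Related Fields} 178 (2020).

\bibitem{BC16} C. Bordenave and M. Capitaine. Outlier eigenvalues for deformed i.i.d.\ random matrices. \emph{Comm. Pure Appl. Math.} 69 (2016).

\bibitem{BCC} C. Bordenave, M. Capitaine, and F. Chapon. Outliers of perturbations of banded Toeplitz matrices. Preprint, 2024.

\bibitem{BG05} A. B\"ottcher and S. M. Grudsky. \emph{Spectral Properties of Banded Toeplitz Matrices}. SIAM, 2005.

\bibitem{CD} M. J. Cowen and R. G. Douglas. Complex geometry and operator theory. \emph{Acta Math.} 141 (1978).

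\bibitem{DH} E. B. Davies and M. Hager. Perturbations of Jordan matrices. \emph{J. Approx. Theory} 156 (2009).

\bibitem{EKS} A. Edelman, E. Kostlan, and M. Shub. How many eigenvalues of a random matrix are real? \emph{J. Amer. Math. Soc.} 7 (1994).

\bibitem{HS08} M. Hager and J. Sj\"ostrand. Eigenvalue asymptotics for randomly perturbed non-selfadjoint operators. \emph{Math. Ann.} 342 (2008).

\bibitem{M84} G. Misra. Curvature inequalities and extremal properties of bundle shifts. \emph{J. Operator Theory} 11 (1984).

\bibitem{OW} S. O'Rourke and P. M. Wood. Quantitative results for banded Toeplitz matrices subject to random and deterministic perturbations. arXiv:2106.04785.

\bibitem{RT} L. Reichel and L. N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. \emph{Linear Algebra Appl.} 162--164 (1992).

\bibitem{SST} A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28 (2006).

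\bibitem{SV} J. Sj\"ostrand and M. Vogel. Interior eigenvalue density of Jordan matrices with random perturbations. In \emph{Analysis Meets Geometry}, Birkh\"auser, 2017.

\bibitem{S02} P. \'Sniady. Random regularization of Brown spectral measure. \emph{J. Funct. Anal.} 193 (2002).

\bibitem{T92} L. N. Trefethen. Pseudospectra of matrices. In \emph{Numerical Analysis 1991}, Longman, 1992.

\bibitem{T99} L. N. Trefethen. Computation of pseudospectra. \emph{Acta Numer.} 8 (1999).

\bibitem{TE05} L. N. Trefethen and M. Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.

\bibitem{VZ} M. Vogel and O. Zeitouni. Deterministic equivalence for noisy perturbations. \emph{Proc. Amer. Math. Soc.} 149 (2021).

\end{thebibliography}

\end{document}
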